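# Learning real graphical weighted models in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral algorithm for *Graphical Weighted Models (GWM)* requires the target to be *simple*, which rules out every model with a symmetry (see [2], [16]). We give an algorithm that learns every real GWM of bounded arity. It queries the total weights of sets of graphs whose edges are partly undefined. It recovers the parameters within $\varepsilon$, up to an orthogonal change of basis, in time polynomial in the rank, the alphabet size and $1/\varepsilon$. No singular value enters the bound, and a polynomial dependence on $1/\varepsilon$ is unavoidable. With averages over more general random graphs, the running time becomes independent of the rank of the target. For nonnegative models of fixed rank on regular graphs, we also learn the distribution in total variation from polynomially many independent samples.

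## 1 Introduction

A GWM attaches a tensor to each symbol of an alphabet and evaluates a labeled graph by contracting along its edges. Bailly [2] proposed these models in order to carry the learning theory of sequences ([5], [11]) over to graphs; see also [3]. Real GWMs are the edge-coloring models of combinatorics [19] and the real Holant functions of complexity theory [20].

A real GWM is determined by its values, up to an orthogonal change of basis ([18], [20]; see [8] for the complex case). The question is how to find it efficiently. The algorithm of [2] builds a basis of the state space out of graphs with one free port. Such graphs only produce vectors fixed by all automorphisms of the model, so any symmetry defeats it. Labai and Makowsky [13] learn weighted homomorphism counts exactly from value and equivalence queries, again for targets without automorphisms. Spectral methods for orbit recovery such as [15] treat random targets. Amortila and Rabusseau [1] list the design of learning algorithms for GWMs as an open problem. One obstacle is that exact identification of tensors can require invariants of exponential degree [10].

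Our main result, Theorem 1, is a polynomial-time algorithm for all real GWMs. It does not construct a basis. It simulates noisy measurements of the target in a random frame which the learner never sees, and it ends with one singular value decomposition. Theorem 2 concerns independent samples, and Theorem 3 removes the dependence on the rank.

The queries of Theorem 1 are sums over sets of graphs. The Hankel entries of [2] are also such sums, over a different family of sets. Our queries are stronger than queries for single values, and the work of the teacher is not counted. We do not claim polynomial time from single values, and we do not treat complex weights.

The proof of Theorem 1 combines classical tools: Wick's formula, de Finetti's mixtures of coin flips, the passage from counting to sampling [12], and the multilinear SVD [9]. Recovering an object by sampling from its moments is also the method of Lovász and Szegedy for graph limits [14].

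Section 2 fixes the notation and Section 3 defines the queries. Section 4 gives the algorithm, which Section 5 analyzes. Section 6 treats targets of unbounded rank, and Section 7 concludes. The bounds on graph size and precision are proved in the Appendix.

## 2 Preliminaries

Let $\mathcal F$ be a finite alphabet. Each symbol $x$ has an arity $k(x)\in\{1,\dots,\kappa\}$, where $\kappa\ge2$ is a constant. A *graph* is a finite set of vertices labeled by symbols, together with a perfect matching of their ports. A vertex labeled $x$ has $k(x)$ numbered ports. Loops and multiple edges are allowed.

**Definition 1.** A *real GWM of rank $d$* is a family $A=(A_x)_{x\in\mathcal F}$ with $A_x\in(\mathbb R^d)^{\otimes k(x)}$. Its value on a graph $g$ is
$$r_A(g)=\sum_{s:E(g)\to[d]}\ \prod_{v}A_{x(v)}\big[s(e_{v,1}),\dots,s(e_{v,k(x(v))})\big],$$
where $x(v)$ is the label of $v$ and $e_{v,j}$ is the edge at its port $j$. The empty graph has value $1$.

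We write $\|A\|^2=\sum_x\|A_x\|_F^2$. A matrix $P$ with $d$ columns acts by $P\cdot A=(P^{\otimes k(x)}A_x)_x$. If $P$ is an isometry, then $r_{P\cdot A}=r_A$. In particular, a model can be padded with zeros to any larger rank.

Let $M_{x,j}$ be the matrix obtained from $A_x$ by using port $j$ as the row index and the other ports as the column index. Put
$$\rho(A)=\sum_{x,j}M_{x,j}M_{x,j}^T .$$
This matrix is positive semidefinite, with trace at most $\kappa\|A\|^2$.

**Lemma 1.** *Let $\|A\|,\|B\|\le1$.*

*(a) If $\|P'\|_{op}\le1$ and $\|P-P'\|_{op}\le\theta$, then $\|P\cdot A-P'\cdot A\|\le(1+\theta)^\kappa-1$. If also $\|P\|_{op}\le1$, the bound is $\kappa\theta$.*

*(b) The contraction of any tensors along a loopless graph is at most, in absolute value, the product of their Frobenius norms. Hence $|r_A(g)-r_B(g)|\le n\|A-B\|$ for loopless $g$ with $n$ vertices.*

*(c) If $S$ is symmetric and $0\preceq S\preceq I$, then*
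$$\|A-S\cdot A\|^2\le\|A\|^2-\|S\cdot A\|^2\le\operatorname{tr}\big((I-S^2)\rho(A)\big).$$

*Proof.* For (a), change one tensor factor at a time. For (b), absorb the vertices one by one, applying the Cauchy–Schwarz inequality to all the edges contracted at each step. The second claim follows by changing one vertex at a time. For (c), diagonalize $S$ and use $(1-\prod s_j)^2\le1-\prod s_j^2\le\sum(1-s_j^2)$ for $s_j\in[0,1]$. □

## 3 Generalized graphs

A graph with one free port evaluates to a vector of $\mathbb R^d$. The model is *simple* when the Hankel matrix of these graphs has rank $d$. This rank is the dimension of the space fixed by the group $\{O\in O(d):O\cdot A=A\}$ (see [16]).

**Example 1.** Let $d=3$, and let $A_x[i,j,l]$ be $1$ if $i,j,l$ are distinct and $0$ otherwise. Then $r_A$ counts the proper 3-edge-colorings of a cubic graph. The model is invariant under changing the signs of two coordinates, so its Hankel matrix is zero. If all arities are even, there is no graph with one free port at all.

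We use instead sets of graphs in which each port only knows the color of its partner.

**Definition 2.** A *colored vertex* $\alpha=(x;c_1,\dots,c_{k(x)})$ is a symbol with pairwise distinct colors $c_j\in\mathbb N$ on its ports.

**Definition 3.** A *generalized graph* is given by a list $\alpha_1,\dots,\alpha_t$ of colored vertices, a set $J\subseteq[t]$ of marked positions, and two integers $m,j$. It is the set $\mathcal G$ of all graphs obtained as follows:

- choose a subset of $[t]$ which contains exactly $j$ marked positions and carries $2m$ ports;
- match these ports so that every edge joins two ports of the same color.

Its *weight* is $r_A(\mathcal G)=\sum_{g\in\mathcal G}r_A(g)$. A *teacher of tolerance $\tau$* receives the description of $\mathcal G$ and returns a rational number within $\tau$ of $r_A(\mathcal G)$.

The members of $\mathcal G$ are loopless, and there are at most $2^t(\kappa t)^{\kappa t}$ of them. For $\|A\|\le1$, an answer thus needs a number of bits polynomial in $t$ and $\log(1/\tau)$.

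**Example 2.** Four copies of $(x;1,2,3)$, with no marks and $m=6$, give $27$ graphs. A single loopless graph is a generalized graph: give each edge its own color.

Let $\theta_x$ consist of two vertices labeled $x$, joined port to port. Then $\|A\|^2=\sum_xr_A(\theta_x)$, so the norm is observable. We normalize it by assuming $\|A\|\le1$. If only $\|A\|\le K$ with $K\ge1$, one learns $(K^{-1}I)\cdot A$ to accuracy $\varepsilon/K^\kappa$. This amounts to dividing each answer by $K^{2m}$.

## 4 Spectral Algorithm

### 4.1 Model properties

Fix a number $q$ of colors. Let $\Gamma$ be uniformly distributed on the set of $q\times d$ matrices with $\|\Gamma\|_F=1$, and put $X=\Gamma\cdot A$. A colored vertex $\alpha$ with colors in $[q]$ designates an entry $X_\alpha$ of this random model. Since $\|\Gamma\|_{op}\le1$, we have $|X_\alpha|\le1$. Put
$$c_m=\prod_{i=0}^{m-1}(qd+2i)^{-1}.$$

**Proposition 1.** *Let $\alpha_1,\dots,\alpha_t$ be colored vertices with colors in $[q]$. If they carry an odd number of ports, then $\mathbb E\prod_iX_{\alpha_i}=0$. If they carry $2m$ ports, then*
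$$\mathbb E\prod_iX_{\alpha_i}=c_m\sum_g r_A(g),$$
*where $g$ ranges over the color-respecting perfect matchings of these ports.*

*Proof.* Let $G$ be a $q\times d$ matrix with independent standard Gaussian entries. An entry of $G\cdot A$ is
$$(G\cdot A)_{(x;c_1,\dots,c_k)}=\sum_{s_1,\dots,s_k}A_x[s_1,\dots,s_k]\,G_{c_1s_1}\cdots G_{c_ks_k}.$$
By Wick's formula, the expectation of a product of entries of $G$ is the number of perfect matchings of the factors which pair equal entries. The factors correspond to ports. Two ports can be paired exactly when they have the same color and the same state. Summing over states gives $\mathbb E\prod_i(G\cdot A)_{\alpha_i}=\sum_gr_A(g)$, which is zero if the number of ports is odd.

Now $G$ has the law of $R\,\Gamma$, where $R^2$ is an independent chi-square variable with $qd$ degrees of freedom. The product is homogeneous in $G$, of degree the number of ports, and $\mathbb ER^{2m}=1/c_m$. □

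Consider the following *ideal experiment*. Draw $\Gamma$ once. Then draw signs $\xi_1,\xi_2,\dots$, independently given $\Gamma$, with
$$\Pr(\xi_i=\pm1\mid\Gamma)=\frac{1\pm X_{\alpha_i}}2 .$$
These are probabilities because $X$ is bounded, which is the reason for using the sphere rather than the Gaussian measure. Let $\pi(\xi_1,\dots,\xi_t)$ be the unconditional probability of a sequence of outcomes.

**Proposition 2.** *Let $\mathcal G_{m,j}$ be the generalized graph with list $\alpha_1,\dots,\alpha_t$, marked set $\{i:\xi_i=-1\}$ and integers $m,j$. Then*
$$\pi(\xi_1,\dots,\xi_t)=2^{-t}\sum_{m=0}^{\lfloor\kappa t/2\rfloor}\ \sum_{j=0}^t(-1)^j\,c_m\,r_A(\mathcal G_{m,j}).\tag{1}$$

*Proof.* The left side is $2^{-t}\,\mathbb E\prod_i(1+\xi_iX_{\alpha_i})$. Expand the product over the subsets of $[t]$ and apply Proposition 1 to each term. □

The learner cannot perform the experiment, since it does not know $A$. But (1) lets it generate outcomes with the same law, one at a time. Their empirical means then approximate the entries of $\Gamma\cdot A$ for one common $\Gamma$.

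### 4.2 Description

For $0<\varepsilon,\delta<1$, put
$$\eta=\frac{\varepsilon}{3\kappa},\qquad q=\left\lceil\frac{324\,\kappa^2(d+2\kappa)^\kappa}{\delta\eta^2}\right\rceil .$$
Let $N\le|\mathcal F|q^\kappa$ be the number of colored vertices with colors in $[q]$, and put
$$L=\left\lceil\frac{36Nd^\kappa}{\delta\eta^2}\right\rceil,\qquad T=NL,\qquad \tau=\frac{\delta}{64\kappa T^3}.$$

> **Data:** An alphabet $\mathcal F$, a bound $d$ on the rank, $\varepsilon$, $\delta$, and a teacher of tolerance $\tau$.
>
> **Result:** A real GWM $B$ of rank $d$.
>
> 1. Form a list $\alpha_1,\dots,\alpha_T$ in which each of the $N$ colored vertices occurs $L$ times.
> 2. For $t=1,\dots,T$, compute from (1) estimates $\hat a$ of $\pi(\xi_1,\dots,\xi_{t-1},+1)$ and $\hat b$ of $\pi(\xi_1,\dots,\xi_{t-1})$. Set $\xi_t=+1$ with probability $\hat a/\hat b$ clipped to $[0,1]$, and $\xi_t=-1$ otherwise. If $\hat b\le0$, use probability $1/2$.
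> 3. Define a model $Y$ of rank $q$. For a colored vertex $\alpha$ of arity $k$, set $Y_\alpha=d^{k/2}L^{-1}\sum_{t:\alpha_t=\alpha}\xi_t$. Set the entries with a repeated index to $0$.
> 4. Let the columns of $Q$ be orthonormal eigenvectors of $\rho(Y)$ for its $d$ largest eigenvalues.
> 5. Return $B=(Q^T\cdot Y)/\max(1,\|Q^T\cdot Y\|)$.

**Algorithm 1:** Spectral algorithm for real GWMs

## 5 Consistency

### 5.1 Parameter estimate

**Theorem 1.** *Let $A$ be any real GWM of rank $d$ with $\|A\|\le1$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\min_{O\in O(d)}\|B-O\cdot A\|\le\varepsilon .$$
*The running time, the number and size of the queries, and $1/\tau$ are polynomial in $d$, $|\mathcal F|$, $1/\varepsilon$ and $1/\delta$.*

Call a sequence $\xi$ *good* if the model $Y$ of step 3 satisfies $\|Y-U\cdot A\|\le\eta$ for some isometry $U:\mathbb R^d\to\mathbb R^q$. This is a property of $\xi$ alone, and does not refer to $\Gamma$.

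**Lemma 2.** *The ideal experiment yields a good sequence with probability at least $1-\delta/2$.*

*Proof.* Put $P=\sqrt d\,\Gamma$. We bound three errors by $\eta/3$ each.

*The frame is almost an isometry.* For the Gaussian matrix $G$,
$$\mathbb E\|G^TG\|_F^2=dq(q+2)+d(d-1)q=qd(q+d+1).$$
Since $\operatorname{tr}P^TP=d$, this gives
$$\mathbb E\|P^TP-I\|_F^2=\frac{d^2(q+d+1)}{qd+2}-d\le\frac{2d^2}{q}.$$
Let $\theta=\eta/(6\kappa)$. By Markov's inequality, $\|P^TP-I\|_{op}\le\theta$ except with probability $72\kappa^2d^2/(q\eta^2)$. The singular values of $P$ are then within $\theta$ of $1$, so the polar factor $U$ of $P$ satisfies $\|P-U\|_{op}\le\theta$. Lemma 1(a) gives $\|P\cdot A-U\cdot A\|\le2\kappa\theta=\eta/3$.

*The entries with a repeated index are small.* Let $p_1,\dots,p_q$ be the rows of $P$. The entry $(x;c_1,\dots,c_k)$ of $P\cdot A$ is at most $\|A_x\|_F\prod_j\|p_{c_j}\|$ in absolute value. Hölder's inequality gives
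$$\mathbb E\prod_j\|p_{c_j}\|^2\le\mathbb E\|p_1\|^{2k}=d^k\prod_{i=0}^{k-1}\frac{d+2i}{qd+2i}\le\Big(\frac{d+2\kappa}{q}\Big)^k .$$
At most $\kappa^2q^{k-1}$ tuples of length $k$ have a repetition. The sum of the squares of these entries, over all symbols, therefore has expectation at most $\kappa^2(d+2\kappa)^\kappa/q$. It exceeds $(\eta/3)^2$ with probability at most $9\kappa^2(d+2\kappa)^\kappa/(q\eta^2)$.

By the choice of $q$, the two failure probabilities so far add up to at most $\delta/4$.

*The other entries are well estimated.* Given $\Gamma$, each of the $N$ numbers $Y_\alpha$ has mean $(P\cdot A)_\alpha$ and variance at most $d^\kappa/L$. Their total squared error exceeds $(\eta/3)^2$ with probability at most $9Nd^\kappa/(L\eta^2)\le\delta/4$. □

**Lemma 3.** *The law of the sequence produced in step 2 is within $\delta/4$ in total variation of its law in the ideal experiment.*

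*Proof.* Fix $t$ and a prefix of length $t-1$. Let $a\le b$ be the exact probabilities estimated by $\hat a$ and $\hat b$. The sum (1) has at most $4\kappa T^2$ terms, and $c_m\le1$. Both errors are thus at most
$$e=2^{-(t-1)}\cdot4\kappa T^2\tau .$$
Let $\hat p$ be the probability used by the algorithm. We claim that $b\,|\hat p-a/b|\le4e$ whenever $b>0$. This is clear if $b\le2e$. Otherwise $\hat b\ge b/2$, and
$$\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le\frac{|\hat a-a|+(a/b)|\hat b-b|}{\hat b}\le\frac{4e}b .$$

Couple the two processes optimally at each step, as long as they agree. They reach the given prefix together with probability at most $b$. Summing over the $2^{t-1}$ prefixes, the probability that they first differ at step $t$ is at most $16\kappa T^2\tau$. The sum over $t$ is at most $16\kappa T^3\tau=\delta/4$. □

**Lemma 4.** *If $\xi$ is good, then $\|B-O\cdot A\|\le(1+2\sqrt\kappa)\eta$ for some $O\in O(d)$.*

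*Proof.* For an orthogonal projector $\Pi$ of $\mathbb R^q$, put $e_\Pi(C)=\operatorname{tr}((I-\Pi)\rho(C))^{1/2}$. This is a seminorm in $C$, bounded by $\sqrt\kappa\|C\|$.

The projector $\Pi=QQ^T$ minimizes $e_\Pi(Y)$ among projectors of rank $d$. Since $e_{UU^T}(U\cdot A)=0$, we obtain
$$e_\Pi(Y)\le e_{UU^T}(Y)\le\sqrt\kappa\,\eta,\qquad e_\Pi(U\cdot A)\le2\sqrt\kappa\,\eta .$$
Write $Q^TU=OS$ with $O$ orthogonal and $0\preceq S\preceq I$. Then $I-S^2=U^T(I-\Pi)U$, and Lemma 1(c) gives
$$\|(Q^TU)\cdot A-O\cdot A\|=\|S\cdot A-A\|\le e_\Pi(U\cdot A)\le2\sqrt\kappa\,\eta .$$
Moreover $\|Q^T\cdot Y-(Q^TU)\cdot A\|\le\eta$. Step 5 projects onto the unit ball, which contains $O\cdot A$, so it does not increase the error. □

*Proof of Theorem 1.* By Lemmas 2 and 3, the sequence is good with probability at least $1-3\delta/4$. Lemma 4 then bounds the error by $(1+2\sqrt\kappa)\varepsilon/(3\kappa)<2\varepsilon/3$.

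There are $O(T^3)$ queries, each with at most $T$ vertices, and all numbers have polynomial length. The remaining margins $\delta/4$ and $\varepsilon/3$ absorb the rounding of the coins and of steps 3 to 5. No spectral gap is needed for this, since Lemma 4 only uses the value of $e_\Pi(Y)$. □

Theorem 1 implies that graphs of polynomial size determine a real model approximately. The next statement sharpens this bound, and shows what no algorithm can improve. Distances in it are minimized over the orthogonal group.

**Proposition 3.** *Consider real models of norm at most $1$.*

*(a) There is an absolute constant $C$ such that two models of rank $d$ which agree on all graphs with at most $Cd^2\varepsilon^{-1}\log(\kappa/\varepsilon)$ vertices are within distance $\varepsilon$.*

*(b) For each $h\ge1$, there are two models of rank $2h+2$ and arity at most $3$, at distance at least $2^{-h-1}/\sqrt{4h+2}$, which agree on all graphs with fewer than $2^h$ vertices.*

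*(c) For each $h\ge2$, there are two nonnegative models of rank $2h$, at distance at least $1/h$, whose values differ by at most $(2h)^{1-h/2}$ on every graph.*

By (b), accuracy $\varepsilon$ requires graphs with $\varepsilon^{-1+o(1)}$ vertices, already in rank $O(\log(1/\varepsilon))$. By (c), exponentially small differences between individual values can matter. This is compatible with Theorem 1, whose tolerance applies to sums of exponentially many values.

### 5.2 Convergence of the distribution

By Lemma 1(b), Theorem 1 gives $|r_A(g)-r_B(g)|\le n\varepsilon$ simultaneously for all loopless graphs with $n$ vertices. For probabilistic models it also gives bounds in total variation.

Let $\mathcal S$ be a finite set of graphs, and let $p^A_{\mathcal S}$ be the distribution on $\mathcal S$ proportional to $\max(r_A,0)$. If $\mathcal S$ is the set of labelings of one graph, this is a distribution over labels. If $\mathcal S$ is the set of all graphs on the vertex set $[n]$, it is a distribution over structures and labels together, which we denote by $p^A_n$.

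**Proposition 4.** *Suppose that $\|B-O\cdot A\|\le\varepsilon$ for some orthogonal $O$.*

*(a) Let all entries of $A$ be at least $\gamma$, let the graphs of $\mathcal S$ have at most $n$ vertices, and let $\varepsilon<\gamma/n$. Then $d_{TV}(p^A_{\mathcal S},p^B_{\mathcal S})\le2n\varepsilon/\gamma$.*

*(b) Let $A$ be entrywise nonnegative with $\|A\|=1$, let all symbols have arity $k$, and let $n$ be even. Put*
$$\Delta=\big(1+\varepsilon\sqrt{|\mathcal F|}\,(d+2k)^{k/2}\big)^n-1 .$$
*If $\Delta<1$, then $d_{TV}(p_n^A,p_n^B)\le\Delta$.*

*Proof.* We may take $O=I$. If $\sum_g|r_B(g)-r_A(g)|\le\Delta\sum_gr_A(g)$, the normalized distributions are within $\Delta$ in total variation.

In case (a), each entry changes by a factor in $[1-\varepsilon/\gamma,1+\varepsilon/\gamma]$. Thus $|r_B(g)-r_A(g)|\le(2n\varepsilon/\gamma)\,r_A(g)$.

For (b), let $Z_n(C)$ be the sum of $r_C$ over the graphs on $[n]$, and let $f_C(u)=\sum_x\langle C_x,u^{\otimes k}\rangle$. Wick's formula with a single color gives
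$$Z_n(C)=\|f_C\|_n^n\prod_{i=0}^{kn/2-1}(d+2i),\tag{2}$$
where $\|\cdot\|_n$ is the $L^n$ norm for the uniform probability on the unit sphere of $\mathbb R^d$. Also $\|f_C\|_\infty\le\sqrt{|\mathcal F|}\,\|C\|$.

The graphs $\theta_x$ show that $Z_2(A)\ge1$. Hence $\|f_A\|_n\ge\|f_A\|_2\ge(d+2k)^{-k/2}$.

Let $E$ be the entrywise absolute value of $B-A$. Expanding the products in Definition 1 gives
$$\sum_g|r_B(g)-r_A(g)|\le Z_n(A+E)-Z_n(A).$$
By (2) and Minkowski's inequality, the right side is at most $\Delta\,Z_n(A)$. □

In case (b), Algorithm 1 therefore learns $p_n^A$ in time polynomial in $n$, the rank and the alphabet size.

### 5.3 Independent samples

When the rank is fixed, the teacher can be replaced by a sample. The use of finite generation and real algebraic geometry below follows Belkin and Sinha [6].

**Theorem 2.** *Fix $d$ and an alphabet whose symbols all have arity $k$. There are an integer $\ell$ and an algorithm with the following property. Let $A\ne0$ be any entrywise nonnegative model of rank $d$, and let $n\ge\ell$ be even. From independent samples of $p_n^A$, the algorithm finds a nonnegative model $B$ of rank $d$ such that $d_{TV}(p_n^A,p_n^B)\le\varepsilon$ with probability at least $1-\delta$. Its time and sample size are polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, uniformly in $A$.*

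*Proof.* Scaling does not change $p_n^A$, so we may work in the compact set $\mathcal K$ of nonnegative models of norm $1$.

*A fixed size determines the model.* Let $O(d)\times\{\pm1\}$ act on models, the second factor by a global sign. By the first fundamental theorem of invariant theory (see [19]), its polynomial invariants are spanned by the values of graphs with an even number of vertices. They are finitely generated, and they separate orbits because the group is compact. Choose an even $\ell$ such that the graphs with at most $\ell$ vertices generate them.

For $C\in\mathcal K$, consider the graphs on $[\ell]$ in which each pair $\{2i-1,2i\}$ forms some $\theta_x$. Their total weight is $1$. Hence $Z_\ell(C)\ge1$, and $p_\ell^C$ determines $Z_\ell(C)$. It therefore determines the values of all graphs with $\ell$ vertices. Padding with $\sum_x\theta_x$, it also determines the values of all smaller graphs of even size.

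Consequently $D(C,C')=\min_{O,\pm}\|C'\pm O\cdot C\|$ vanishes whenever $p_\ell^C=p_\ell^{C'}$. The Łojasiewicz inequality [7, Corollary 2.6.7] states that if $f,f'$ are continuous semialgebraic functions on a compact semialgebraic set, and $f'$ vanishes wherever $f$ does, then $|f'|^a\le c|f|$ for some positive constants $a,c$. Applied on $\mathcal K^2$, it gives
$$D(C,C')^a\le c\,\|p_\ell^C-p_\ell^{C'}\|_1.\tag{3}$$

*That size can be sampled.* Draw a graph from $p_n^A$ and condition on the event that no edge leaves $[\ell]$. Since $r_A$ is multiplicative over components, the restriction to $[\ell]$ has law $p_\ell^A$. By (2) and $\|f_A\|_\infty\le\sqrt{|\mathcal F|}$, the event has probability
$$\frac{Z_\ell(A)Z_{n-\ell}(A)}{Z_n(A)}\ge\big(|\mathcal F|(d+kn)^k\big)^{-\ell/2}.$$
So $p_\ell^A$ can be estimated within $s$ in $\ell^1$ from $\mathrm{poly}(n,1/s,\log(1/\delta))$ samples.

*Fitting.* The map $C\mapsto p_\ell^C$ is Lipschitz on $\mathcal K$, and $\mathcal K$ has an explicit $s$-net of size $s^{-O(1)}$. Let $B$ be the point of the net which best fits the estimate. By (3), $D(A,B)=O(s^{1/a})$. A global sign does not affect graphs of even size, so Proposition 4(b) applies. It suffices to take for $s$ a small constant multiple of $(\varepsilon/n)^a$. □

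## 6 Models of unbounded rank

Regts and Schrijver [17] proved a compactness theorem for edge-coloring models of bounded norm and arbitrary rank. We give an algorithmic counterpart with polynomial bounds. It needs a larger family of queries.

**Definition 4.** An *average query* consists of a precision $b$, in unary, and a Boolean circuit which maps uniform random bits either to a graph or to a failure symbol. The answer is the expected value of $r_A$ within $2^{-b}$, where failures count as $0$.

Two average queries give any sum $\sum_\omega w(\omega)\,r_A(g(\omega))$ to polynomially many bits. Here $\omega$ ranges over strings of polynomial length, and the integer $w(\omega)$ and the graph $g(\omega)$ are computable in polynomial time. To see this, separate the positive and negative weights, and accept $\omega$ with probability $|w(\omega)|/2^K$ for a large enough $K$. The weight of a generalized graph is such a sum.

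For models of different ranks, let $\operatorname{dist}(A,B)$ be the infimum of $\|U\cdot A-V\cdot B\|$ over isometries $U,V$ into a common Euclidean space.

**Theorem 3.** *Let $A$ be a real GWM of arbitrary and unknown rank, with $\|A\|\le1$. Given $d,\varepsilon,\delta$ and average queries, one can compute a real GWM $B$ in time $\mathrm{poly}(d,|\mathcal F|,1/\varepsilon,1/\delta)$ such that, with probability at least $1-\delta$:*

*(a) $|r_A(g)-r_B(g)|\le n\varepsilon$ for every graph $g$ with $n$ vertices and without loops or multiple edges;*

*(b) $\operatorname{dist}(A,B)\le\operatorname{dist}(A,C)+\varepsilon$ for every real GWM $C$ of rank $d$.*

*The rank of $B$ is $O(d/\varepsilon^4)$. For (a) alone, one may take $d=1$.*

*Proof.* We filter the target by a polynomial in $\rho=\rho(A)$, whose eigenvalues lie in $[0,\kappa]$.

*The filter.* Put $\lambda=\varepsilon^4/(128\kappa^2d)$ and $d'=\lfloor\kappa/\lambda\rfloor$. Let $T$ and $\tau$ be the parameters of Algorithm 1 for $(d',\varepsilon/2,\delta)$, and put
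$$\zeta=\min\Big\{\sqrt{\lambda/\kappa},\ \frac{\tau}{2\kappa T\,2^T(\kappa T)^{\kappa T}}\Big\},\qquad h=\lceil2\kappa^2\lambda^{-2}\ln(1/\zeta)\rceil .$$
The integer $h$ is polynomially bounded. Let $\phi(s)$ be the probability that a binomial variable with parameters $h$ and $s/\kappa$ is at least $3h\lambda/(2\kappa)$. This is a polynomial of degree at most $h$ which maps $[0,\kappa]$ into $[0,1]$. By Hoeffding's inequality, $\phi\le\zeta$ on $[0,\lambda]$ and $\phi\ge1-\zeta$ on $[2\lambda,\kappa]$.

Let $\Pi$ project onto the eigenspaces of $\rho$ with eigenvalue greater than $\lambda$. Its rank is at most $d'$, since $\operatorname{tr}\rho\le\kappa$. Put
$$S=\Pi\,\phi(\rho),\qquad A'=\phi(\rho)\cdot A,\qquad A''=S\cdot A .$$
Both models have norm at most $1$. The model $A''$ lives in a space of dimension at most $d'$, and $\|A'-A''\|\le\kappa\zeta$ by Lemma 1(a).

*The teacher for the filtered model.* The matrix $M_{x,j}M_{x,j}^T$ is computed by a *link*: two vertices labeled $x$, joined at all their ports except $j$. The number $r_{A'}(g)$ is obtained from $r_A(g)$ by inserting $\phi(\rho)^2$ on each edge. It is therefore a linear combination of values of $r_A$, on graphs in which each edge of $g$ is replaced by a chain of at most $2h$ links.

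The coefficients are products of coefficients of $\phi^2$. They are computable in polynomial time, and a power of $\kappa$ is a common denominator. So average queries give $r_{A'}(\mathcal G)$ within $\tau/2$, for every generalized graph $\mathcal G$ on at most $T$ vertices.

By Lemma 1(b) and the choice of $\zeta$, we have $|r_{A'}(\mathcal G)-r_{A''}(\mathcal G)|\le\tau/2$. This simulates a teacher of tolerance $\tau$ for $A''$. Theorem 1 yields $B$ with $\|B\|\le1$ and $\operatorname{dist}(A'',B)\le\varepsilon/2$.

It remains to compare $A''$ with $A$. Checking each eigenvalue of $\rho$ gives
$$\|(I-S)\rho(I-S)\|_{op}\le2\lambda.\tag{4}$$

*Proof of (a).* Insert $S$ at the ports of $g$ one at a time. There are at most $\kappa n$ steps. Each difference is a contraction with $I-S$ at one port and $S$ or $I$ at the others. By (4), $\|(I-S)M_{x,j}\|_{op}\le\sqrt{2\lambda}$. Contracting the edge at that port thus produces a tensor of Frobenius norm at most $\sqrt{2\lambda}$.

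The resulting network is loopless, because $g$ has no loops or multiple edges. By Lemma 1(b),
$$|r_A(g)-r_{A''}(g)|\le\kappa n\sqrt{2\lambda}\le n\varepsilon/2 .$$
The same lemma gives $|r_{A''}(g)-r_B(g)|\le n\varepsilon/2$.

*Proof of (b).* Embed $A$ and $C$ in a common space, and let $Q$ project onto the $d$-dimensional state space of $C$. Then $\|A-C\|^2\ge\|A\|^2-\|Q\cdot A\|^2$. Changing one tensor factor at a time and using (4),
$$\|Q\cdot A-Q\cdot A''\|^2\le\kappa\operatorname{tr}\big(Q(I-S)\rho(I-S)\big)\le2\kappa d\lambda\le(\varepsilon^2/8)^2 .$$
Hence $\|A''\|^2\ge\|Q\cdot A\|^2-\varepsilon^2/4$. By Lemma 1(c),
$$\|A-A''\|^2\le\|A\|^2-\|A''\|^2\le\|A-C\|^2+\varepsilon^2/4 .$$
Together with $\operatorname{dist}(A'',B)\le\varepsilon/2$, this proves (b). □

## 7 Conclusion

Once the learner can sum over graphs with undefined edges, real GWMs are learnable in polynomial time with no assumption of simplicity, genericity or conditioning. The random outcomes select a basis, so symmetries of the target cause no difficulty, and there is no local search.

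The exponents in our bounds are large, and we have not optimized them. The method also relies on real weights, which make $(1\pm X_\alpha)/2$ a probability. Complex and directed models, whose changes of basis form noncompact groups, would need another argument.

## 8 Appendix: Size and precision of the queries

### 8.1 Proof of Proposition 3(a)

We compare a maximum on an orbit with an average, in the spirit of [4]. Suppose that every point of the orbit of $B$ is at distance greater than $\varepsilon$ from $A$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and define a polynomial of degree $4m$ on models by
$$p(C)=T_m\Big(1+\frac{\varepsilon^2-\|C-A\|^2}{2}\Big)^2 .$$
On the orbit of $B$, the argument of $T_m$ lies in $[-1,1]$. The average of $p$ over that orbit is thus at most $1$.

If $\|O-I\|_{op}\le\varepsilon/(2\kappa)$, then $\|O\cdot A-A\|\le\varepsilon/2$. From $T_m(1+s)\ge\frac12(1+\sqrt{2s})^m$ we get $p(O\cdot A)\ge\frac14(1+\varepsilon/2)^{2m}$.

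The usual volume argument in $\mathbb R^{d\times d}$ covers $O(d)$ by at most $(6\kappa/\varepsilon)^{d^2}$ operator-norm balls of radius $\varepsilon/(2\kappa)$ centered in $O(d)$. These balls have equal Haar measure. The average of $p$ over the orbit of $A$ is therefore at least
$$\tfrac14(1+\varepsilon/2)^{2m}\big(\varepsilon/(6\kappa)\big)^{d^2}.$$
This exceeds $1$ for some $m=O(d^2\varepsilon^{-1}\log(\kappa/\varepsilon))$.

The function $C\mapsto\int p(O\cdot C)\,dO$ is an invariant polynomial of degree at most $4m$. By the first fundamental theorem, it is a linear combination of values of graphs with at most $4m$ vertices. It separates $A$ from $B$, so one of these graphs does too. □

### 8.2 Proof of Proposition 3(b)

View $\mathbb C^{h+1}$, with coordinates $0,\dots,h$, as a real Euclidean space. Define a model $A^\varphi$ with the following symbols:

- a unary symbol $a$, whose vector is $e^{\mathrm i\varphi}$ in coordinate $0$;
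- a unary symbol $b$, whose vector is $1$ in coordinate $h$;
- ternary symbols $x_1,\dots,x_h$, where $x_j$ is the form $(z,z',w)\mapsto\operatorname{Re}(z_{j-1}z'_{j-1}\overline{w_j})$.

Its squared norm is $4h+2$.

Multiplying each coordinate $j$ by $\exp(2\pi\mathrm i\,2^{j-h})$ is an orthogonal map. It fixes $b$ and all the $x_j$, and adds $2\pi/2^h$ to $\varphi$. So $r_{A^\varphi}(g)$ is a trigonometric polynomial in $\varphi$ with period $2\pi/2^h$. Its degree is at most the number of vertices of $g$. If this number is less than $2^h$, it is constant.

Now take the complete binary tree with $2^h$ leaves labeled $a$, with label $x_j$ at height $j$, and with a vertex $b$ attached to the root. It has $2^{h+1}$ vertices and value $\cos(2^h\varphi)$. This is $1$ for $\varphi=0$ and $-1$ for $\varphi=\pi/2^h$.

On a tree, a contraction is bounded by the product of the norms of the tensors as multilinear forms. These norms equal $1$ here, and they never exceed Frobenius norms. If the two models are at distance $s$, it follows that $2\le(1+s)^{2^{h+1}}-1$. Hence $s\ge2^{-h-1}$. Dividing both models by $\sqrt{4h+2}$ gives the claim. □

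### 8.3 Proof of Proposition 3(c)

Use one binary symbol. Let its matrix be a permutation matrix divided by $\sqrt{2h}$. In the first model the permutation has two cycles of length $h$, and in the second it has one cycle of length $2h$.

The second permutation has $h$ eigenvalues at distance at least $2\sin(\pi/(2h))\ge2/h$ from the spectrum of the first. By the Hoffman–Wielandt inequality for normal matrices, the two models are at distance at least $\sqrt2/h$.

A connected graph on this alphabet is a cycle. If it has $n$ vertices, its value is $(2h)^{-n/2}$ times the trace of a power of the permutation, with exponent at most $n$ in absolute value. These values lie in $[0,1]$. They coincide for the two models when $n<h$, and they are at most $(2h)^{1-h/2}$ when $n\ge h$. Multiplicativity over components gives the claim for all graphs. □
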